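\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemm}{Lemma}
\renewcommand{\thelemm}{A.\arabic{lemm}}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{The proof of #1.}}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\large\bf Optimal subsampling for functional composite quantile regression\\ with infinite-variance curves}

\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how much accuracy is lost when a functional linear model with heavy-tailed curves is fitted to $n$ out of $N$ observations. The curves are elliptical with tail index $\nu$, and the slope has effective smoothness $\alpha$. If $\nu<2$, the minimax rate for the squared prediction error from the full data is $N^{-2\alpha/(1+\alpha\nu)}$, which is faster than the classical rate. A weighted composite quantile estimator attains it from only the $N^{1/(1+\alpha\nu)}$ largest curves, with no moment condition on the errors. We find the minimax rate for every $\nu>0$ and every $n\gg\log N$, over all estimators and all sequential rules for choosing which responses to read. For Gaussian errors we also find the exact asymptotic risk, for arbitrary sizes of the curves. It solves a scalar equation that contains Pinsker's formula as a limiting case. For $\nu<2$, the best subsample matches the full-data risk, constant included, if and only if $n\gg N^{1/(1+\alpha\nu)}$.
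\end{abstract}

\section{Introduction}

The functional linear model relates a scalar response to a random curve through an unknown slope function. Its minimax theory is well developed for curves with finite moments. Hall \& Horowitz (2007) treated estimation of the slope, and Yuan \& Cai (2010) and Cai \& Yuan (2012) treated prediction. Meister (2011) obtained sharp constants of the type of Pinsker (1980). Kato (2012) studied quantile regression, and Yan \& Yao (2026) studied discretely observed curves. If $\alpha$ measures the combined smoothness of the slope and the curves, the classical prediction rate is $N^{-2\alpha/(2\alpha+1)}$.

When $N$ is very large, the model is often fitted to a subsample. Wang et al.\ (2018) and Wang \& Ma (2021) chose sampling probabilities to minimize the asymptotic variance of an inverse probability weighted estimator. Liu et al.\ (2023) and Yan et al.\ (2023) carried this approach to functional covariates. Pan et al.\ (2024) developed it for the composite quantile regression (CQR) of Zou \& Yuan (2008). These results are optimal within one class of estimators. They do not say whether a small subsample can be as accurate as the full data.

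Our starting point is a gap between the theory and the experiments of Pan et al.\ (2024). Their theory assumes curves of bounded norm, while their simulations include multivariate $t_3$ and $t_2$ curves. The latter have infinite variance, so the classical minimax theory does not apply to them either. We show that two degrees of freedom is exactly the point at which subsampling stops costing accuracy. Above it, every subsample of size $o(N)$ loses in rate. Below it, a polynomially small fraction of the curves gives the full-data risk.

In a fixed dimension it is well known that heavy-tailed regressors speed up estimation (Davis et al., 1992), and that it pays to select extreme covariates (Wang et al., 2019). Adomaityte et al.\ (2024) found a similar acceleration, by the replica method, when the dimension is proportional to the sample size. For curves with infinite variance, Kokoszka \& Kulik (2023) studied principal components. The closest minimax result that we know is that of Pathak et al.\ (2024). For Gaussian errors and a general random design, they express the minimax risk over an ellipsoid, up to a constant factor, as the maximum of an expected matrix functional. Their design is given rather than selected. The functional problem differs from the parametric one because a single curve, however large, supplies only one linear equation for the slope. With infinite variance, the number of informative curves is of the same order as the number of coefficients to be estimated. The usual approximation by a white noise model then fails.

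We prove three results. Theorem \ref{rate} gives the minimax rate, for prediction and for the integrated squared error, as a function of $n$, $N$ and the tail index. The rate is attained by a weighted CQR estimator that needs neither the covariance operator nor any moment of the errors. Theorem \ref{exact} gives the exact asymptotic minimax risk for Gaussian errors, with no assumption on the distribution of the sizes of the curves. It shows that keeping the largest curves is optimal among all sequential rules. Corollary \ref{free} gives explicit constants and the threshold above which subsampling is asymptotically free.

Several tools are borrowed. Downweighting large regressors in a check loss is the device of Ling (2005). Maximizing the Bayes risk over Gaussian priors follows Pinsker (1980) and Pathak et al.\ (2024). For a fixed prior and a given design, self-consistent equations like ours are familiar from random matrix theory (Silverstein \& Bai, 1995). Our lower bound exchanges observations for a ridge term one at a time, as in Batson et al.\ (2012) and Cheng \& Montanari (2024). We make this exchange hold for all subsamples at once.

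Section 2 presents the estimator and the theorems. Section 3 works out examples and states the limits of the results. All proofs are in the Appendix.

\section{Methodology}

We observe $N$ independent pairs from the model
\begin{equation}\label{model}
y_i=\int_0^1x_i(t)\beta(t)\,dt+\varepsilon_i,\qquad x_i(t)=R_i\,z_i(t),\qquad i=1,\dots,N.
\end{equation}
Here $z_i$ is a centered Gaussian curve with covariance operator $\Gamma$, and the radius $R_i$ is a positive scalar. Constant radii give Gaussian curves, and $R_i^2=\nu/\chi^2_\nu$ gives multivariate $t_\nu$ curves.

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and put $\|b\|_\Gamma^2=\ip{b}{\Gamma b}$. For a new curve $x$, every quantile of the prediction error $|\ip{x}{\hat\beta-\beta}|$ is proportional to $\|\hat\beta-\beta\|_\Gamma$. This is therefore the natural prediction loss, whether or not $x$ has moments.

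\subsection{The composite quantile regression estimator of $\beta(t)$}

Let $W$ be a Hilbert space continuously embedded in $L^2[0,1]$. The main example is the Sobolev space with $\|b\|_W^2=\int b^2+\int(b^{(q)})^2$. The slope belongs to
\[
\cB=\{b\in W:\|b\|_W^2\le L\}.
\]
Fix $K\ge1$. Let $\tau_k=k/(K+1)$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Given a set $\mathcal I$ of indices and weights $w_i>0$, the weighted CQR estimator is the slope part of any minimizer of
\begin{equation}\label{cqr}
\sum_{i\in\mathcal I}w_i\sum_{k=1}^K\rho_{\tau_k}\big(y_i-b_k-\ip{x_i}{\beta}\big),\qquad \beta\in\cB,\quad (b_1,\dots,b_K)\in\mathbb R^K.
\end{equation}
The constraint $\beta\in\cB$ plays the role of a roughness penalty. A minimizer exists because $\cB$ is weakly compact and the criterion is coercive in the intercepts.

\subsection{Subsampling based estimator and its rate of convergence}

A \emph{rule of size $n$} sees all $N$ curves and chooses $n$ distinct indices, one at a time. Each choice may depend on all the curves, on the responses at the indices already chosen, and on external randomization. An estimator may use all the curves and the $n$ chosen responses. The case $n=N$ is the full data. Throughout, $N\to\infty$ and $n\le N$ depends on $N$.

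The form $\ip{b}{\Gamma b}$ is compact on $W$. Hence $W$ has an orthonormal basis $(\varphi_j)$ with $\ip{\varphi_j}{\Gamma\varphi_j}=\mu_j$ and $\ip{\varphi_j}{\Gamma\varphi_l}=0$ for $j\ne l$, as in Yuan \& Cai (2010). We use the following conditions.

\begin{itemize}
\item[(C1)] The sequences $(z_i)$, $(R_i)$ and $(\varepsilon_i)$ are independent of each other, and each is i.i.d.
\item[(C2)] $\mu_1\ge\mu_2\ge\dots>0$, and $j^{2\alpha}\mu_j\to1$ for some $\alpha>1/2$. (Another positive limit can be absorbed into $L$.)
\item[(C3)] For some $\nu,c_1,c_2>0$, we have $c_1u^{-\nu}\le P(R_i>u)\le c_2u^{-\nu}$ for all $u\ge1$.
\item[(C4)] The error distribution $F$ has a density $f$ that is bounded away from zero near each quantile $b_{0k}=F^{-1}(\tau_k)$.
\item[(C5)] There are an orthonormal basis $(e_j)$ of $L^2[0,1]$ and $a,q>0$ with $a+q=\alpha$ such that $\|b\|_\Gamma^2\asymp\sum_jj^{-2a}\ip{b}{e_j}^2$ and $\|b\|_W^2\asymp\sum_jj^{2q}\ip{b}{e_j}^2$. The space $W$ is the set on which the last sum is finite.
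\end{itemize}
Condition (C5) is needed only for the integrated squared error.

Define the \emph{effective dimension} $d=d(n,N)$ as the unique solution of
\begin{equation}\label{defd}
d=\Psi(d^{-\alpha}),\qquad \Psi(\delta)=\int_0^n\min\big\{1,\ \delta^2(N/u)^{2/\nu}\big\}\,du .
\end{equation}
The $u$-th largest radius is about $(N/u)^{1/\nu}$. Thus $\Psi(\delta)$ counts the equations that the $n$ largest curves supply at accuracy $\delta$, with at most one per curve. Put
\[
n_*=N^{1/(1+\alpha\nu)} .
\]
If $n\le n_*$, then $d=n$. If $n>n_*$, then
\begin{equation}\label{orders}
d\asymp\begin{cases}
n_*, & \nu<2,\\[2pt]
\{N\log(en/n_*)\}^{1/(2\alpha+1)}, & \nu=2,\\[2pt]
(n^{1-2/\nu}N^{2/\nu})^{1/(2\alpha+1)}, & \nu>2.
\end{cases}
\end{equation}

\paragraph{Algorithm 1} Weighted CQR on the largest curves.
\begin{itemize}
\item \textbf{Step 1:} Let $\mathcal I$ be the indices of the $n$ largest values of $\|x_i\|$.
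\item \textbf{Step 2:} Minimize \eqref{cqr} with $w_i=\min\{1,\,d^{\alpha}/\|x_i\|\}$. Call the resulting slope $\hat\beta_S$.
\end{itemize}
Step 1 takes one pass through the data. Step 2 is a convex program with $n$ observations.

\begin{theorem}\label{rate}
Assume (C1)--(C3) and $n/\log N\to\infty$.
\begin{itemize}
\item[(i)] Under (C4),
\[
\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sup_{\beta\in\cB}P\big(\|\hat\beta_S-\beta\|_\Gamma>Md^{-\alpha}\big)=0 .
\]
\item[(ii)] If the errors have an absolutely continuous density with $I_f=\int f'^2/f<\infty$, there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf\ \sup_{\beta\in\cB}P\big(\|\hat\beta-\beta\|_\Gamma>cd^{-\alpha}\big)>0 .
\]
The infimum is over all rules of size $n$ and all estimators. These may depend on $\Gamma$, $F$ and the law of the radii.
\item[(iii)] If (C5) also holds, then (i) and (ii) remain true with $\|\cdot\|$ in place of $\|\cdot\|_\Gamma$ and $d^{-q}$ in place of $d^{-\alpha}$.
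\end{itemize}
\end{theorem}

For $\nu<2$, the minimax rate for the squared prediction error is therefore
\[
\max\big\{n^{-2\alpha},\ N^{-2\alpha/(1+\alpha\nu)}\big\}.
\]
A subsample of size of order $n_*$ is necessary and sufficient for the full-data rate. That rate is faster than $1/N$ when $\alpha(2-\nu)>1$. A uniform subsample of size $n$ is a full data set of size $n$, so it gives only $n^{-2\alpha/(1+\alpha\nu)}$.

\subsection{Optimal subsampling and the exact risk}

We now take $\varepsilon_i\sim N(0,\sigma^2)$ and treat $\Gamma$ and $\sigma$ as known. Each radius is then a function of its curve, since
\[
R_i^2=\lim_{J\to\infty}J^{-1}\sum_{j\le J}\ip{x_i}{\varphi_j}^2/\mu_j\quad\text{almost surely.}
\]
We condition on the radii, and write them in decreasing order as $R_{(1)}\ge\dots\ge R_{(N)}$. The conditional minimax risk is
\[
\cM_{n,N}=\inf\ \sup_{\beta\in\cB}E\big(\|\hat\beta-\beta\|_\Gamma^2\mid R_1,\dots,R_N\big),
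\]
where the infimum is again over all rules of size $n$ and all estimators. Let $r$ be the solution of
\begin{equation}\label{fixed}
r\,\Lambda(r)^{2\alpha}=c_\alpha L,\qquad
\Lambda(r)=\sum_{i=1}^n\frac{rR_{(i)}^2}{\sigma^2+rR_{(i)}^2},\qquad
c_\alpha=(2\alpha+1)\Big(\frac{\alpha}{\alpha+1}\Big)^{2\alpha}.
\end{equation}
The solution exists and is unique, because $r\Lambda(r)^{2\alpha}$ increases continuously from $0$ to $\infty$.

\begin{theorem}\label{exact}
Assume (C1), (C2) and Gaussian errors. For any triangular array of positive radii such that $\Lambda(r)/\log N\to\infty$,
\[
\cM_{n,N}=\{1+o(1)\}\,r .
\]
This risk is attained by keeping the $n$ curves with the largest radii and applying a ridge estimator that is linear in the responses. The upper bound holds for all errors with mean zero and variance $\sigma^2$.
\end{theorem}

The ridge estimator is given in \eqref{ridge}. Equation \eqref{fixed} says that $r$ is Pinsker's risk at the effective sample size $\sum_{i\le n}R_{(i)}^2/(\sigma^2+rR_{(i)}^2)$. The estimation error itself adds $rR_{(i)}^2$ to the noise variance of the $i$-th curve. This term is negligible in the classical theory, and it determines the rate when $\nu<2$. The theorem also shows that neither the shapes of the curves nor the responses already read can be used to select a better subsample, to first order.

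\begin{corollary}\label{free}
Assume (C1), (C2), Gaussian errors and $n/\log N\to\infty$. Suppose that $u^\nu P(R_i>u)\to c_R\in(0,\infty)$. Put
\[
D(s)=c_RN(s/\sigma^2)^{\nu/2},\qquad H(x)=\int_0^x\frac{du}{1+u^{2/\nu}},
\]
and let $\bar r$ solve $\bar r\,[D(\bar r)H\{n/D(\bar r)\}]^{2\alpha}=c_\alpha L$.
\begin{itemize}
\item[(i)] If $\nu\le2$ or $n/N\to0$, then $\cM_{n,N}/\bar r\to1$ in probability.
\item[(ii)] If $\nu<2$, then
\[
\cM_{N,N}=\{1+o_p(1)\}\bigg[c_\alpha L\,\sigma^{2\alpha\nu}\Big\{\frac{2\sin(\pi\nu/2)}{\pi\nu\,c_RN}\Big\}^{2\alpha}\bigg]^{1/(1+\alpha\nu)} .
\]
Moreover, $\cM_{n,N}/\cM_{N,N}\to1$ in probability if and only if $n/n_*\to\infty$.
\end{itemize}
\end{corollary}

The L-optimal probabilities of Pan et al.\ (2024) use all $N$ responses, so they do not define a rule in our sense. However, the lower bounds for $n=N$ apply to every procedure. Hence, when $\nu<2$ and $n\gg n_*$, no subsampling scheme of any kind improves asymptotically on keeping the largest curves.

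\section{Examples}

We first consider infinite-rank versions of the three designs simulated by Pan et al.\ (2024), with Gaussian errors.

\begin{itemize}
\item[(1)] \emph{Gaussian curves.} Here $R_i=1$, and \eqref{fixed} gives Pinsker's value
\[
r\sim(c_\alpha L)^{1/(2\alpha+1)}(\sigma^2/n)^{2\alpha/(2\alpha+1)} .
\]
If $n^{1/(2\alpha+1)}\gg\log N$, uniform subsampling is asymptotically minimax among all rules.
\item[(2)] \emph{$t_3$ curves.} For $n\ge n_*$, the $n$ largest curves are worth a uniform subsample of size of order $n^{1/3}N^{2/3}$.
\item[(3)] \emph{$t_2$ curves.} Now $H(x)=\log(1+x)$, and the full-data rate is $(N\log N)^{-2\alpha/(2\alpha+1)}$. Let $\gamma_0=1/(2\alpha+1)$ and $n=\lfloor N^\gamma\rfloor$ with $\gamma_0<\gamma\le1$. Then $D(\bar r)=N^{\gamma_0+o(1)}$, so
\[
\frac{\cM_{n,N}}{\cM_{N,N}}\longrightarrow\Big(\frac{1-\gamma_0}{\gamma-\gamma_0}\Big)^{2\alpha/(2\alpha+1)}\quad\text{in probability.}
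\]
Subsampling costs only a constant factor.
\item[(4)] \emph{Cauchy curves.} Take $\nu=1$ and $\alpha=2$. The full-data rate is $N^{-4/3}$, and the $N^{1/3}$ largest curves attain it. A uniform subsample of the same size gives $N^{-4/9}$.
\end{itemize}

For any $\nu$, if $\log N\ll n\ll n_*$, the risk is asymptotic to $c_\alpha Ln^{-2\alpha}$. It then depends on neither $N$ nor $\sigma$, because the selected responses are effectively noiseless.

The results have three limits. The curves are assumed elliptical. The tuning of Algorithm 1 uses $\alpha$, $\nu$ and $L$. The exact constant is obtained only for prediction with Gaussian errors; for other error laws, and for the integrated squared error, we determine the rate.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $N$, $n$, $\beta$, or on the quantities $M$, $t$ and $\delta$ below. For matrices, $\|\cdot\|$ is the operator norm.

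Put $\theta_j=\mu_j^{1/2}\ip{\beta}{\varphi_j}_W$ and $g_{ij}=\mu_j^{-1/2}\ip{z_i}{\varphi_j}$. The $g_{ij}$ are independent standard normal variables, and
\[
\ip{x_i}{\beta}=R_i\sum_jg_{ij}\theta_j,\qquad \|\beta\|_\Gamma^2=\sum_j\theta_j^2 .
\]
The class $\cB$ corresponds to $\Theta=\{\theta:\sum_j\theta_j^2/\mu_j\le L\}$.

We use the following standard bounds. Let $X$ be a convex combination of independent $\chi_1^2$ variables with weights at most $\pi_0$. Then
\begin{equation}\label{chi}
Ee^{\lambda(X-1)}\le e^{2\lambda^2\pi_0}\quad\Big(0\le\lambda\le\frac1{4\pi_0}\Big),\qquad Ee^{\lambda(1-X)}\le e^{\lambda^2\pi_0}\quad(\lambda\ge0).
\end{equation}
In particular, $P(|X-1|\ge\eta)\le2e^{-\eta^2/(8\pi_0)}$ for $0<\eta\le1$.

We first prove four lemmas. The first two concern Theorem \ref{rate}, and the last two concern Theorem \ref{exact}.

\begin{lemm}\label{Ld}
If $n\le n_*$, then $d=n$. If $n>n_*$, then $d\ge n_*$, $Nd^{-\alpha\nu}\le d$, and \eqref{orders} holds.
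\end{lemm}

\pf{Lemma \ref{Ld}}
Put $D=Nd^{-\alpha\nu}$. The integrand in \eqref{defd} equals $\min\{1,(D/u)^{2/\nu}\}$. If $n\le n_*$, the value $d=n$ gives $D\ge n$ and solves the equation.

Let $n>n_*$. Then $D\ge n$ is impossible, since it would force $d=n$ and hence $n\le n_*$. Therefore
\[
d=D\Big(1+\int_1^{n/D}u^{-2/\nu}du\Big)\ge D,
\]
which also gives $d\ge n_*$. The bracket is of order $1$ if $\nu<2$, and of order $(n/D)^{1-2/\nu}$ if $\nu>2$. This proves \eqref{orders} in these two cases. If $\nu=2$, call the bracket $\ell$. Then $d^{2\alpha+1}=N\ell$ and
\[
\ell=\log(en/n_*)+\frac{2\alpha}{2\alpha+1}\log\ell .
\]
Since $0\le\log\ell\le\ell/e$, we get $\ell\asymp\log(en/n_*)$. \done

Let $h(u)=\min(u^2,|u|)$. Let $R_0$ be a Pareto variable with $P(R_0>u)=p(u)=\min(1,u^{-\nu})$.

\begin{lemm}\label{Lmom}
Assume (C1)--(C3). Then $P(\|x\|>u)\asymp p(u)$. Let $0<\delta\le1$, $t\ge0$ and $T=\max(t,1)$, and write $E_t$ for expectation given $\|x\|>t$. Put
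\[
w=\min\Big\{1,\frac1{\delta\|x\|}\Big\},\qquad \bar w=\min\Big\{1,\frac1{\delta T}\Big\},\qquad m=E\min(1,\delta^2T^2R_0^2).
\]
Then the following hold for every $\Delta\in L^2[0,1]$.
\begin{itemize}
\item[(a)] $E_t\,w^2\ip{x}{\Delta}^2\le C\delta^{-2}m\|\Delta\|_\Gamma^2$.
\item[(b)] $E_t\,w\,h(\ip{x}{\Delta})\ge cMm$ if $\|\Delta\|_\Gamma=M\delta$ with $M\ge1$.
\item[(c)] $w\le\bar w$ on $\{\|x\|>t\}$, and $E_tw\ge c\bar w$.
\end{itemize}
\end{lemm}

\pf{Lemma \ref{Lmom}}
By (C3), $P(\|x\|>u\mid z)\asymp p(u/\|z\|)$. For $s>0$ we have $\min(1,s^\nu)p(u)\le p(u/s)\le\max(1,s^\nu)p(u)$. Integrating over level sets, we find that for every nonnegative nondecreasing $\phi$,
\begin{equation}\label{tilt}
c\min(1,\|z\|^\nu)\,E\phi(R_0)\le E\{\phi(\|x\|)\mid z\}\le C\max(1,\|z\|^\nu)\,E\phi(R_0).
\end{equation}
Since $\Gamma$ has infinite rank, $\|z\|$ has finite moments of all positive and negative orders. Hence $P(\|x\|>u)\asymp p(u)$.

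We apply \eqref{tilt} to $\phi(u)=\min(1,\delta^2u^2)I(u>t)$. Given $R_0>t$, the variable $R_0$ has the law of $TR_0$, so $E\phi(R_0)=p(t)m$.

For (a), note that $w^2\ip{x}{\Delta}^2=\delta^{-2}\min(1,\delta^2\|x\|^2)\ip{z}{\Delta}^2/\|z\|^2$. By \eqref{tilt}, its conditional mean is at most
\[
C\delta^{-2}m\,E\big\{\max(1,\|z\|^\nu)\|z\|^{-2}\ip{z}{\Delta}^2\big\}.
\]
The Cauchy--Schwarz inequality and $E\ip{z}{\Delta}^4=3\|\Delta\|_\Gamma^4$ give (a).

For (b), choose $c_0\in(0,1)$, not depending on $\Delta$, such that the event
\[
\{|\ip{z}{\Delta}|\ge c_0\|\Delta\|_\Gamma,\ \ c_0\le\|z\|\le1/c_0\}
\]
has probability at least $1/2$. On this event $|\ip{x}{\Delta}|\ge c_0^2M\delta\|x\|$. We have $h(c_0^2Mu)\ge c_0^4Mh(u)$ and $w\,h(\delta\|x\|)=\min(1,\delta^2\|x\|^2)$. The lower bound in \eqref{tilt} now gives (b).

The first claim in (c) is immediate. The second holds because, for a large constant $C$, the event $\|x\|\le CT$ has probability at least $1/2$ given $\|x\|>t$. \done

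The next lemma bounds the posterior variance from below for all subsamples at once.

\begin{lemm}\label{Llow}
Fix $\eta\in(0,1)$ and $C_0\ge1$. Let $\Lambda/\log N\to\infty$ and $J\le C_0\Lambda$. Let $g_1,\dots,g_N$ be independent $N(0,I_J)$ vectors, let $\Omega$ be a positive definite $J\times J$ matrix, and let $0<v_1\le\dots\le v_n$. Suppose that $r'>0$ and $t_0$ satisfy
\[
\sum_{k=1}^n\frac{r'}{v_k+r'}\le\Lambda,\qquad t_0\ge\frac{(1+\eta)\Lambda}{r'},\qquad \tr(\Omega^{-1}+t_0I)^{-1}=r'.
\]
Then, with probability tending to one, every sequence of distinct indices $i_1,\dots,i_n$ satisfies
\[
\tr\Big(\Omega^{-1}+\sum_{k=1}^ng_{i_k}g_{i_k}^\T/v_k\Big)^{-1}\ge r'.
\]
\end{lemm}

\pf{Lemma \ref{Llow}}
By rescaling we may take $r'=1$. Fix a sequence of indices and put $A_k=\Omega^{-1}+\sum_{l\le k}g_{i_l}g_{i_l}^\T/v_l$. Let $t_k$ be the unique number such that $S_k=(A_k+t_kI)^{-1}$ is positive definite with trace one. The sequence $t_k$ is nonincreasing. It suffices to show that $t_n\ge0$.

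\emph{Step 1: one observation.} Call step $k$ regular if $t_{k-1}\ge\eta\Lambda/2$. At such a step write $S=S_{k-1}$ and $g=g_{i_k}$. Then $\|S\|\le2/(\eta\Lambda)$ and $\tr S^2\ge1/J$. With $C_1=4C_0/\eta^2$, it follows that
\begin{equation}\label{flat}
\|S\|\le\frac{C_1}{\Lambda},\qquad \frac{\|S\|^2}{\tr S^2}\le\frac{C_1}{\Lambda},\qquad \frac{\|S\|}{\tr S^2}\le C_1 .
\end{equation}
Put $X=g^\T S^2g/\tr S^2$ and $Y=g^\T Sg$. By the Sherman--Morrison formula,
\[
S'=(A_k+t_{k-1}I)^{-1}=S-\frac{Sgg^\T S}{v_k+Y}.
\]
The matrix $S-S'$ is positive semidefinite, and its trace $X\tr S^2/(v_k+Y)$ is at most $\|S\|$. Hence
\[
\tr S'^2\ge\tr S^2-2\|S\|^2\ge(1-2C_1/\Lambda)\tr S^2 .
\]
By convexity of $x\mapsto1/x$, we have $1=\tr S_k\ge\tr S'+(t_{k-1}-t_k)\tr S'^2$. Therefore
\begin{equation}\label{step}
\Big(1-\frac{2C_1}{\Lambda}\Big)(t_{k-1}-t_k)\le\frac{X}{v_k+Y}\le\frac{Z_k}{v_k+1},\qquad Z_k=X+C_1(1-Y)_+ .
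\end{equation}
The last inequality is clear if $Y\ge1$. If $Y<1$, it follows from $v_k+Y\ge(v_k+1)Y$, from $X/Y=X+(X/Y)(1-Y)$, and from $X/Y\le C_1$. At a step that is not regular, set $Z_k=1$.

\emph{Step 2: all sequences.} Condition on $g_{i_1},\dots,g_{i_{k-1}}$. At a regular step, \eqref{flat} shows that $X$ and $Y$ are convex combinations of independent $\chi_1^2$ variables with weights at most $C_1/\Lambda$. Take $\lambda=(\Lambda\log N)^{1/2}$, which is $o(\Lambda)$. By \eqref{chi}, the Cauchy--Schwarz inequality and $e^{x_+}\le1+e^x$,
\[
E\big\{e^{\lambda(Z_k-1)}\mid g_{i_1},\dots,g_{i_{k-1}}\big\}\le2e^{C\lambda^2/\Lambda}=2N^C .
\]
Since $\lambda/\log N\to\infty$, for large $N$ and every $k$,
\[
P\Big\{\sum_{l\le k}Z_l>(1+\eta/4)k\Big\}\le\big(2N^Ce^{-\lambda\eta/4}\big)^k\le N^{-3k}.
\]
This event depends only on the initial segment $(i_1,\dots,i_k)$, and there are at most $N^k$ such segments. So, with probability tending to one, $\sum_{l\le k}Z_l\le(1+\eta/4)k$ for all sequences and all $k$.

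\emph{Step 3: summation.} On that event, since $1/(v_l+1)$ is nonincreasing, summation by parts gives
\[
\sum_{l\le k}\frac{Z_l}{v_l+1}\le(1+\eta/4)\sum_{l\le k}\frac1{v_l+1}\le(1+\eta/4)\Lambda .
\]
If steps $1,\dots,k$ are regular, then \eqref{step} yields $t_k\ge(1+\eta)\Lambda-(1+\eta/2)\Lambda=\eta\Lambda/2$ for large $N$. Step $1$ is regular. By induction all steps are regular, and $t_n>0$. \done

For the last lemma, take the setting of Theorem \ref{exact}. Label the curves so that $R_i=R_{(i)}$, and write $\Lambda=\Lambda(r)$ and $v_i=\sigma^2/R_i^2$. By \eqref{fixed}, $r\asymp\Lambda^{-2\alpha}$. Fix $\zeta\in(0,1)$, and choose $\eta\in(0,\zeta)$ so small that
\begin{equation}\label{eta}
\Big\{\frac{1+\zeta+\eta}{(1-\eta)^2}\Big\}^{2\alpha/(2\alpha+1)}<1+\zeta .
\end{equation}
Let $J$ be the least integer with $L\mu_{J+1}\le\eta r$. Then $J=O(\Lambda)$. Let $G=(g_{ij})_{i\le n,\,j\le J}$, with rows $g_i^\T$, and let $V=\operatorname{diag}(v_i+\eta r)_{i\le n}$. Let $\cO$ be the set of matrices $\Omega=\operatorname{diag}(\omega_j)_{j\le J}$ with $\omega_j\ge0$ and $\sum_j\omega_j/\mu_j\le L$. For $\Omega\in\cO$ define
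\[
Q=(V+G\Omega G^\T)^{-1},\qquad S=\Omega-\Omega G^\T QG\Omega,\qquad B(\Omega)=E\tr S .
\]
Thus $S$ is the posterior covariance of $\theta\sim N(0,\Omega)$ given $G\theta+N(0,V)$.

\begin{lemm}\label{Lup}
For large $N$, $\max_{\Omega\in\cO}B(\Omega)\le(1+\zeta)r$.
\end{lemm}

\pf{Lemma \ref{Lup}}
Let $Q^{(i)}$ and $S^{(i)}$ be the same matrices computed without the $i$-th observation. Put $s(\Omega)=\max_iE\tr S^{(i)}$, so that $s(\Omega)\ge B(\Omega)$. The function $s$ is continuous on the convex set $\cO$, and $s(0)=0$. It is therefore enough to show that $s(\Omega)=(1+\zeta)r$ is impossible for large $N$. Suppose that this equality holds.

By the Schur complement formula, $Q_{ii}=1/(V_{ii}+g_i^\T S^{(i)}g_i)$, and $S^{(i)}$ is independent of $g_i$. Jensen's inequality gives
\[
E\tr Q\ge\sum_{i\le n}\frac1{v_i+(1+\zeta+\eta)r}\ge T_0:=\frac{\Lambda}{(1+\zeta+\eta)r}.
\]
Put $h_0=1/(\eta r)$, so that $\|Q\|\le h_0$ and $T_0/h_0\asymp\Lambda$. Deleting a column of $G$ increases $\tr Q$ by an amount in $[0,h_0]$, by the Sherman--Morrison formula. The $J=O(\Lambda)$ columns are independent, so the bounded differences inequality gives
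\[
P\{\tr Q<(1-\eta/2)T_0\}\le\exp\{-\eta^2T_0^2/(2Jh_0^2)\}\le e^{-c\Lambda}.
\]

Fix $i$ and $j$. Let $\gamma$ be the $j$-th column of $G$ without its $i$-th entry, and let $A$ be $Q^{(i)}$ computed without the $j$-th column. Then
\[
S^{(i)}_{jj}=\frac{\omega_j}{1+\omega_j\gamma^\T A\gamma}.
\]
The matrix $A$ is independent of $\gamma$, and $\|A\|\le h_0$. Also
\[
\tr A\ge\tr Q^{(i)}=\tr Q-(Q^2)_{ii}/Q_{ii}\ge\tr Q-h_0 .
\]
So $\tr A\ge(1-\eta)T_0$ outside an event of probability $e^{-c\Lambda}$. By \eqref{chi}, $\gamma^\T A\gamma\ge T_1:=(1-\eta)^2T_0$ outside an event of probability $Ce^{-c\Lambda}$. Since $\tr\Omega\le L\mu_1$, we obtain
\begin{equation}\label{self}
s(\Omega)\le\sum_{j\le J}\frac{\omega_j}{1+\omega_jT_1}+Ce^{-c\Lambda}.
\end{equation}

We bound the sum by Pinsker's calculation. For every real $\kappa$, we have $\omega/(1+\omega T_1)\le(1-\kappa)^2\omega+\kappa^2/T_1$. Take
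\[
\kappa_j=\big(1-J_1^{-\alpha}\mu_j^{-1/2}\big)_+,\qquad J_1^{2\alpha+1}=LT_1(\alpha+1)(2\alpha+1)/\alpha .
\]
By (C2), $\sum_j\kappa_j^2\sim2\alpha^2J_1/\{(\alpha+1)(2\alpha+1)\}$. Uniformly over $\cO$, the sum in \eqref{self} is thus at most
\[
LJ_1^{-2\alpha}+\frac1{T_1}\sum_j\kappa_j^2\sim\big(c_\alpha LT_1^{-2\alpha}\big)^{1/(2\alpha+1)}=r\Big\{\frac{1+\zeta+\eta}{(1-\eta)^2}\Big\}^{2\alpha/(2\alpha+1)},
\]
where the equality uses $c_\alpha L=r\Lambda^{2\alpha}$. Since $e^{-c\Lambda}=o(r)$, \eqref{eta} gives $s(\Omega)<(1+\zeta)r$. This is a contradiction. \done

\section*{The proofs of the theorems}

\pf{Theorem \ref{rate}}
Put $\delta=d^{-\alpha}$. By Lemma \ref{Ld}, $d\ge\min(n,n_*)$, so $d/\log N\to\infty$.

\emph{Part (i).} Let $t$ be the $(n+1)$-th largest of the norms $\|x_i\|$, with $t=0$ if $n=N$, and let $T=\max(t,1)$. Since $P(\|x\|>u)\asymp p(u)$, binomial tail bounds show that
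\[
c(N/n)^{1/\nu}\le T\le C(N/n)^{1/\nu}
\]
with probability tending to one. We condition on such a value of $t$. The norms have a continuous law. So the selected curves, in random order, are i.i.d.\ from the law of $x$ given $\|x\|>t$, and they are independent of the errors. Because $R_0^{-\nu}$ is uniform on $(0,1)$, the quantity $m$ of Lemma \ref{Lmom} satisfies
\[
nm\asymp\Psi(\delta)=d .
\]

For $\Delta\in\cB-\beta$ and $u\in\mathbb R^K$, let
\[
\mathcal Q(\Delta,u)=\sum_{i\in\mathcal I}w_i\sum_{k=1}^K\big\{\rho_{\tau_k}(\varepsilon_i-b_{0k}-u_k-\ip{x_i}{\Delta})-\rho_{\tau_k}(\varepsilon_i-b_{0k})\big\}.
\]
This is a convex function with $\mathcal Q(0,0)=0$. Fix $M\ge1$, define $U>0$ by $n\bar w\,h(U)=Md$, and put
\[
\mathcal K=\{(\Delta,u):\ \Delta\in\cB-\beta,\ \|\Delta\|_\Gamma\le M\delta,\ \|u\|_\infty\le U\}.
\]
Let $\mathcal K'$ be the part of $\mathcal K$ on which $\|\Delta\|_\Gamma=M\delta$ or $\|u\|_\infty=U$. If $\mathcal Q>0$ on $\mathcal K'$, then by convexity every minimizer lies in $\mathcal K$.

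We first bound the mean. By (C4),
\[
E\{\rho_{\tau_k}(\varepsilon-b_{0k}-s)-\rho_{\tau_k}(\varepsilon-b_{0k})\}=\int_0^s\{F(b_{0k}+v)-\tau_k\}\,dv\ge c\,h(s).
\]
The conditional law of $x$ is symmetric, $w$ is even in $x$, and $h(u+s)+h(u-s)\ge\{h(u)+h(s)\}/2$. Parts (b) and (c) of Lemma \ref{Lmom} therefore give, on $\mathcal K'$,
\begin{equation}\label{mean}
E\mathcal Q(\Delta,u)\ge cn\big\{E_t\,w\,h(\ip{x}{\Delta})+\bar w\,h(\|u\|_\infty)\big\}\ge cMd .
\end{equation}

Next we bound the fluctuation. The check loss is positively homogeneous and $1$-Lipschitz. Apply the symmetrization and contraction inequalities (Ledoux \& Talagrand, 1991) for each $k$. With independent random signs $s_i$, this gives
\[
E\sup_{\mathcal K}|\mathcal Q-E\mathcal Q|\le C\,E\sup_{\mathcal K}\Big|\sum_{i\in\mathcal I}s_iw_i\ip{x_i}{\Delta}\Big|+C\sqrt n\,\bar wU .
\]
If $U\ge1$, then $\sqrt n\,\bar wU=Md/\sqrt n$. If $U<1$, it is at most $(Md)^{1/2}$. In both cases it is $o(d)$.

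Put $\ell_j=\min(M^2\delta^2,4L\mu_j)$. On $\mathcal K$, the coordinates $\vartheta_j=\mu_j^{1/2}\ip{\Delta}{\varphi_j}_W$ satisfy $\sum_j\vartheta_j^2/\ell_j\le2$. Since $\alpha>1/2$, for large $N$ we have $\sum_j\ell_j\le C(M\delta)^{2-1/\alpha}=CM^{2-1/\alpha}\delta^2d$. By the Cauchy--Schwarz inequality and Lemma \ref{Lmom}(a), the expected supremum on the right is at most
\[
\Big\{2n\sum_j\frac{\ell_j}{\mu_j}E_t\,w^2\ip{x}{\varphi_j}^2\Big\}^{1/2}\le C\Big(n\delta^{-2}m\sum_j\ell_j\Big)^{1/2}\le CM^{1-1/(2\alpha)}d .
\]
By \eqref{mean} and Markov's inequality,
\[
P(\|\hat\beta_S-\beta\|_\Gamma>M\delta)\le CM^{-1/(2\alpha)}+o(1)
\]
uniformly in $\beta\in\cB$. This proves (i).

\emph{Part (ii).} Put $k=\lceil d\rceil$ and $J=2k$. Let $\mathcal V$ be any $J$-dimensional subspace of $W$ on which $\|b\|_W\le Cd^\alpha\|b\|_\Gamma$. The span of $\varphi_1,\dots,\varphi_J$ is one such subspace. In this part, $\theta\in\mathbb R^J$ denotes the coordinates of $\beta\in\mathcal V$ in a $\Gamma$-orthonormal basis. Then $\ip{x_i}{\beta}=R_ig_i^\T\theta$, where the $g_i$ are independent $N(0,I_J)$ vectors.

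Choose $c_0>0$ so small that the ball $\|\theta\|_2^2\le2c_0\delta^2$ lies in $\cB$. Take the prior $\theta\sim N(0,\varsigma^2I_J)$ with $\varsigma^2=c_0\delta^2/J$. It gives this ball probability tending to one. Given an estimator, let $\tilde\theta$ be its $\Gamma$-projection onto the ball. We claim that
\begin{equation}\label{bayes}
E\|\tilde\theta-\theta\|_2^2\ge c\delta^2 .
\end{equation}

If $n\le n_*$, then $k=n$. Reveal $g_i^\T\theta$ together with each chosen response. The posterior is then the prior conditioned on $n$ linear equations. Its total variance is at least $(J-n)\varsigma^2=c_0\delta^2/2$, so \eqref{bayes} holds.

Let $n>n_*$. By (C3) and a binomial bound, $P\{R_{(i)}>C(N/i)^{1/\nu}\}\le2^{-i}$ for a large constant $C$. Using also \eqref{chi} and $J/\log N\to\infty$, we see that with probability tending to one
\[
R_{(i)}\le C(N/i)^{1/\nu}\ \text{ for all }i\ge k,\qquad \max_{i\le N}\|g_i\|_2^2\le2J .
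\]
Condition on curves and radii with these properties. Reveal $g_i^\T\theta$ for the $k$ curves with the largest radii. The undetermined part of $\theta$ is then $N(0,\varsigma^2I)$ on a subspace of dimension $J'$, with $k\le J'\le J$. The responses of these $k$ curves carry no further information about it.

The probabilities with which the rule makes its choices do not involve $\theta$. So the score of the observed data is a sum of $n$ martingale differences. The trace of its Fisher information is at most
\[
2JI_f\sum_{k<i\le\min(k+n,N)}R_{(i)}^2\le CJ\int_k^{k+n}(N/u)^{2/\nu}du\le CJ\delta^{-2}\Psi(\delta)=CJd\,\delta^{-2}.
\]
The second inequality holds because $N\delta^\nu\le k$ by Lemma \ref{Ld}, so that $\delta^2(N/u)^{2/\nu}\le1$ for $u\ge k$, and because the integrand of $\Psi$ is nonincreasing. The van Trees inequality (Gill \& Levit, 1995) bounds the Bayes risk from below by $J'^2$ divided by the sum of the traces of the prior and average data informations. This bound is at least
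\[
\frac{J'^2}{J'/\varsigma^2+CJd\,\delta^{-2}}\ge c\delta^2 ,
\]
which proves \eqref{bayes}.

Since $E\|\tilde\theta-\theta\|_2^4\le C\delta^4$, the Paley--Zygmund inequality gives $P(\|\tilde\theta-\theta\|_2>c\delta)\ge c$. When $\theta$ is in the ball, projection does not increase the error. As $\theta$ is in the ball with probability tending to one, (ii) follows.

\emph{Part (iii).} Split the expansion in the basis $(e_j)$ at $j=d$. By (C5),
\[
\|\Delta\|^2\le C\big(d^{2a}\|\Delta\|_\Gamma^2+d^{-2q}\|\Delta\|_W^2\big).
\]
Since $\|\hat\beta_S-\beta\|_W^2\le4L$, the upper bound follows from (i).

For the lower bound, take $\mathcal V$ to be the span of $e_{J+1},\dots,e_{2J}$. On this space, $\|b\|_W\asymp d^\alpha\|b\|_\Gamma$ and $\|b\|\asymp d^a\|b\|_\Gamma$. Let $\Pi$ be the $L^2$ projection onto $\mathcal V$. For $\beta\in\mathcal V$ we have $\|\hat\beta-\beta\|\ge cd^a\|\Pi\hat\beta-\beta\|_\Gamma$. Now apply the proof of (ii) to the estimator $\Pi\hat\beta$. \done

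\pf{Theorem \ref{exact}}
Label the curves so that $R_i=R_{(i)}$. Write $\Lambda=\Lambda(r)$ and $v_i=\sigma^2/R_i^2$. The rescaled responses are
\[
\tilde y_i=y_i/R_i=\sum_jg_{ij}\theta_j+\varepsilon_i/R_i ,
\]
with noise variances $v_1\le v_2\le\cdots$.

\emph{Lower bound.} Fix $\eta\in(0,1)$, and put
\[
J_0=\Big\lceil(1+2\eta)\frac{\alpha+1}{\alpha}\Lambda\Big\rceil,\qquad r'=\frac{r}{(1+2\eta)^{2\alpha+1}},\qquad t_0=\frac1{r'}\sum_{j<J_0}\{1-(j/J_0)^\alpha\}.
\]
Take independent priors $\theta_j\sim N(0,\omega_j)$ with $\omega_j=\{(J_0/j)^\alpha-1\}/t_0$ for $j<J_0$, and set $\theta_j=0$ for $j\ge J_0$. Let $\Omega=\operatorname{diag}(\omega_j)_{j<J_0}$. Then
\[
\tr(\Omega^{-1}+t_0I)^{-1}=r',\qquad t_0\sim(1+2\eta)\Lambda/r',\qquad \sum_{k\le n}\frac{r'}{v_k+r'}=\Lambda(r')\le\Lambda .
\]
So Lemma \ref{Llow} applies, with $J=J_0-1$ and $g_i=(g_{ij})_{j\le J}$.

Consider any rule, and let $i_1<\dots<i_n$ be the indices that it chooses. The rule contributes to the likelihood only factors that do not involve $\theta$. The posterior of $\theta$ is therefore Gaussian, with covariance
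\[
\Big(\Omega^{-1}+\sum_{k\le n}g_{i_k}g_{i_k}^\T/v_{i_k}\Big)^{-1}.
\]
Since $v_{i_k}\ge v_k$, its trace is at least the trace in Lemma \ref{Llow}. Hence the Bayes risk is at least $\{1-o(1)\}r'$, uniformly over rules.

It remains to pass to $\Theta$. By (C2) and \eqref{fixed},
\[
\sum_j\frac{\omega_j}{\mu_j}\sim\frac{J_0^{2\alpha+1}\alpha}{t_0(\alpha+1)(2\alpha+1)}\sim\frac{J_0^{2\alpha}r'}{2\alpha+1}\longrightarrow\frac{L}{1+2\eta},\qquad \max_j\frac{\omega_j}{\mu_j}=O(1/\Lambda).
\]
By \eqref{chi}, $P(\theta\notin\Theta)\le Ce^{-c\Lambda}$. Projecting an estimator onto $\Theta$ does not increase its risk on $\Theta$, so we may assume that it takes values in $\Theta$. Its error then has a bounded fourth moment under the prior. By the Cauchy--Schwarz inequality, the event $\theta\notin\Theta$ contributes $O(e^{-c\Lambda/2})=o(r)$ to the Bayes risk. Thus
\[
\liminf_{N\to\infty}\cM_{n,N}/r\ge(1+2\eta)^{-2\alpha-1},
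\]
and we let $\eta\to0$.

\emph{Upper bound.} Keep the curves $1,\dots,n$, and use the notation of Lemma \ref{Lup}. Let $\tilde y=(\tilde y_1,\dots,\tilde y_n)^\T$. For $\Omega\in\cO$, estimate $\theta_{\le J}=(\theta_j)_{j\le J}$ by
\begin{equation}\label{ridge}
\hat\theta_\Omega=\Omega G^\T(V+G\Omega G^\T)^{-1}\tilde y ,
\end{equation}
and estimate the other coordinates by zero. Our estimator is $\hat\theta_{\Omega_*}$, where $\Omega_*$ maximizes the continuous function $B$ on the compact set $\cO$.

For $\Omega,\Omega'\in\cO$, let $\mathcal R(\Omega,\Omega')$ be the mean squared error of $\hat\theta_\Omega$ in the auxiliary model $\tilde y=G\theta+N(0,V)$ with $\theta\sim N(0,\Omega')$. With $P_\Omega=I-\Omega G^\T QG$,
\[
\mathcal R(\Omega,\Omega')=\tr\{\Omega'E(P_\Omega^\T P_\Omega)\}+E\tr(\Omega G^\T QVQG\Omega).
\]
This is affine in $\Omega'$. Since $\hat\theta_{\Omega'}$ is the posterior mean in the auxiliary model, $\mathcal R(\Omega,\Omega')\ge\mathcal R(\Omega',\Omega')=B(\Omega')$. For $\Omega_s=(1-s)\Omega_*+s\Omega'$ with $0<s<1$, it follows that
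\begin{align*}
B(\Omega_*)\ge B(\Omega_s)&=(1-s)\mathcal R(\Omega_s,\Omega_*)+s\mathcal R(\Omega_s,\Omega')\\
&\ge(1-s)B(\Omega_*)+s\mathcal R(\Omega_s,\Omega').
\end{align*}
So $\mathcal R(\Omega_s,\Omega')\le B(\Omega_*)$. Letting $s\to0$ and using Fatou's lemma, we get
\begin{equation}\label{saddle}
\mathcal R(\Omega_*,\Omega')\le B(\Omega_*)\qquad\text{for all }\Omega'\in\cO .
\end{equation}

Now fix $\theta\in\Theta$ in the true model. We have $\sum_{j>J}\theta_j^2\le L\mu_{J+1}\le\eta r$. So the vector $\tilde y-G\theta_{\le J}$ is independent of $G$, has mean zero, and has covariance at most $V$. This uses only the mean and variance of the errors. The matrix $E(P_\Omega^\T P_\Omega)$ is diagonal, because the law of $G$ is invariant under a change of sign of any column. Hence, with $\Omega'=\operatorname{diag}(\theta_j^2)_{j\le J}\in\cO$,
\[
E\|\hat\theta_{\Omega_*}-\theta_{\le J}\|_2^2\le\mathcal R(\Omega_*,\Omega').
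\]
By \eqref{saddle} and Lemma \ref{Lup}, the total risk is at most $(1+\zeta)r+\eta r\le(1+2\zeta)r$ for large $N$. Letting $\zeta\to0$ sufficiently slowly with $N$ completes the proof. \done

\pf{Corollary \ref{free}}
Put
\[
\bar\Lambda(s)=D(s)H\{n/D(s)\}=\int_0^n\frac{du}{1+\{u/D(s)\}^{2/\nu}} .
\]
This function is increasing in $s$, and $\bar\Lambda(s)\asymp\Psi(s^{1/2})$. Comparing the equation for $\bar r$ with \eqref{defd} gives $\bar\Lambda(\bar r)\asymp d$. In particular, $\bar\Lambda(\bar r)/\log N\to\infty$.

Let $k_N\to\infty$ with $k_N=o(d)$, and let $n_1=o(N)$. The order statistics $U_{(i)}$ of a uniform sample of size $N$ satisfy $\sup_{i\ge k_N}|NU_{(i)}/i-1|\to0$ in probability. By the quantile transform,
\[
R_{(i)}=\{1+o_p(1)\}(c_RN/i)^{1/\nu}\quad\text{uniformly for }k_N\le i\le n_1 .
\]
For these $i$, the $i$-th term of $\Lambda(\bar r)$ equals $\{1+o_p(1)\}/[1+\{i/D(\bar r)\}^{2/\nu}]$. The first $k_N$ terms contribute $o(d)$. If $n=o(N)$, we take $n_1=n$ and obtain
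\begin{equation}\label{lln}
\Lambda(\bar r)/\bar\Lambda(\bar r)\to1\quad\text{in probability.}
\end{equation}

If $\nu\le2$, take $n_1=\lfloor\epsilon_NN\rfloor$ with $\epsilon_N\to0$ slowly. Only the case $n>n_1$ remains. The indices beyond $n_1$ contribute $O_p(N\bar r\epsilon_N^{-2/\nu})$ to both the sum and the integral. By \eqref{orders}, $N\bar r/d\asymp Nd^{-2\alpha-1}$ tends to zero at least as fast as $1/\log N$. So this contribution is $o_p(d)$ if $\epsilon_N$ decreases slowly enough, and \eqref{lln} holds again.

Since $\Lambda$ is increasing, \eqref{lln} implies $r/\bar r\to1$ in probability. Then \eqref{fixed} gives $\Lambda(r)/\bar\Lambda(\bar r)\to1$ in probability. Theorem \ref{exact}, applied along almost surely convergent subsequences, proves (i).

For $\nu<2$ we have $H(\infty)=(\pi\nu/2)/\sin(\pi\nu/2)$. Write $\bar r_n$ for the root at subsample size $n$. Then $D(\bar r_N)\asymp n_*=o(N)$, so
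\[
\bar r_N\{D(\bar r_N)H(\infty)\}^{2\alpha}\sim c_\alpha L .
\]
Solving for $\bar r_N$ gives the formula in (ii). Finally, put $\varrho=H\{N/D(\bar r_N)\}/H\{n/D(\bar r_N)\}\ge1$. The function $\bar\Lambda(s)$ is increasing and $\bar\Lambda(s)/s$ is decreasing, so
\[
\varrho^{2\alpha/(2\alpha+1)}\le\bar r_n/\bar r_N\le\varrho^{2\alpha}.
\]
Since $H$ is strictly increasing and bounded, $\varrho\to1$ if and only if $n/n_*\to\infty$. This proves (ii). \done

\section*{References}
\begin{list}{}{\leftmargin 2em \itemindent -2em \itemsep 0pt}\small
\item Adomaityte, U., Defilippis, L., Loureiro, B. \& Sicuro, G. (2024). High-dimensional robust regression under heavy-tailed data: asymptotics and universality. \emph{J. Stat. Mech.}, 114002.
\item Batson, J., Spielman, D. A. \& Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\item Cai, T. T. \& Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.
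\item Cheng, C. \& Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52, 2879--2912.
\item Davis, R. A., Knight, K. \& Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.
\item Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hall, P. \& Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\item Kato, K. (2012). Estimation in functional linear quantile regression. \emph{Ann. Statist.} 40, 3108--3136.
\item Kokoszka, P. \& Kulik, R. (2023). Principal component analysis of infinite variance functional data. \emph{J. Multivariate Anal.} 193, 105123.
\item Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
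\item Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.
\item Liu, H., You, J. \& Cao, J. (2023). Functional L-optimality subsampling for functional generalized linear models with massive data. \emph{J. Mach. Learn. Res.} 24.
\item Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.
\item Pan, J., Yuan, X. \& Wang, D. (2024). Optimal subsampling for functional composite quantile regression in massive data. arXiv:2406.19691.
\item Pathak, R., Wainwright, M. J. \& Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
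\item Silverstein, J. W. \& Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 175--192.
\item Wang, H. \& Ma, Y. (2021). Optimal subsampling for quantile regression in big data. \emph{Biometrika} 108, 99--112.
\item Wang, H., Yang, M. \& Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. \emph{J. Amer. Statist. Assoc.} 114, 393--405.
\item Wang, H., Zhu, R. \& Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113, 829--844.
\item Yan, Q., Li, H. \& Niu, C. (2023). Optimal subsampling for functional quantile regression. \emph{Statist. Papers} 64, 1943--1968.
\item Yan, S. \& Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
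\item Yuan, M. \& Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. \emph{Ann. Statist.} 38, 3412--3444.
\item Zou, H. \& Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36, 1108--1126.
\end{list}

\end{document}
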